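# Robustly Stable On-Policy Learning of Lipschitz Optimal Feedback: A Necessary and Sufficient Condition for Compact Families of Analytic Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borghesi, Bosso, and Notarstefano call an on-policy learning controller robustly stable if plant and learner have a compact asymptotically stable set on which the policy is exactly optimal. They built such a controller for linear plants with known input matrix and matched uncertainty. We determine when the requirement can be met globally for nonlinear plants. The plant is real analytic in the measured state and the input, and locally Lipschitz in an unknown parameter from a known compact set. Its optimal feedback is assumed to be globally stabilizing and locally Lipschitz in state and parameter. We prove that one finite-dimensional, locally Lipschitz controller solves the problem for all parameters if and only if plants with the same responses from rest have the same optimal feedback. No matching, growth, convexity, controllability, or excitation condition is imposed, and the parameter need not be identifiable. The probing amplitude can be arbitrarily small. If the controller's clock is started at zero, the plant also stays within a prescribed distance of its optimal trajectory, for all times and all initial states. These are existence results, with no claim of computational efficiency.

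## I. Introduction

An on-policy learning controller improves its policy while that policy drives the plant. Convergence alone is a weak certificate for such a loop, because it may not survive small noise or parameter drift. Borghesi, Bosso, and Notarstefano [1] therefore ask for a compact asymptotically stable set of the entire closed loop on which the learned policy is optimal. Robustness then follows from general results [2, Ch. 7].

Their MR-ARL algorithm meets this requirement semiglobally for the linear quadratic regulator (LQR). It needs a known input matrix, matching conditions, and a known convex set of controllable models. This leaves open how far the paradigm reaches: *which optimal policies can be learned in this way?* We answer this question in the setting of Table I.

> **TABLE I. Robustly stable on-policy optimal control**
>
> **Plant:** $\dot x=f(x,u,\theta)$, with $x$ measured and $\theta\in\Theta$ unknown.
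>
> **Target:** the optimal feedback $\pi^\star(\cdot,\theta)$ of the true plant.
>
> **Problem:** find one controller $\dot z=\varphi(x,z,d)$, $u=\pi(x,z,d)$ that achieves, for every $\theta$:
> 1. *Exploration:* the dither $d$ adds only a small probing signal to the policy.
> 2. *Exploitation:* $\pi(\cdot,z,0)$ converges to $\pi^\star(\cdot,\theta)$.
> 3. *Robust stability:* the limit set is compact and globally asymptotically stable.

#### On-Policy Data-Driven LQR

After [1], Sforni et al. [3] certified the stability of recursive identification combined with policy gradient. Bartos et al. [4] proved finite-gain stability for drifting parameters in a small convex set. Fisher and Annaswamy [5] obtained regret bounds under matched uncertainty. Earlier, Miller [6] alternated short estimation phases with control phases to get near-optimal performance on compact sets of plants, an idea that we reuse. The conflict between identification and optimal regulation was analyzed by Polderman [7]. These works all treat linear plants.

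#### Nonlinear Adaptive Optimal Control

Actor–critic schemes such as [8] assume persistency of excitation and prove ultimate boundedness near the optimal policy. Lopez and Slotine [9] adapt among precomputed optimal policies and study convergence of the state. Karafyllis, Kontorinaki, and Krstic [10] obtain global regulation without matching or growth conditions by holding a least-squares estimate between triggering events. Our clock is a continuous counterpart of their trigger. In [9] and [10] the parameters enter linearly and lie in a convex set. Neither work provides an asymptotically stable set of plant and learner on which the policy is optimal.

#### Universal Inputs and Nonlinear Observers

Analytic systems admit open-loop inputs that distinguish everything that can be distinguished [11], [12], and random inputs excite linearly parameterized analytic systems [13]. Our probing signal must work through a feedback that is merely Lipschitz. We use a signal with irregular slopes, in the spirit of the roughness arguments of [14].

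Linear filters with generic poles compress an observable trajectory without loss [15], [16], and we borrow this construction. In general the filter state has only a continuous decoding map, which cannot be inserted into a locally Lipschitz controller.

#### Article Contribution

Consider a compact family of analytic plants with locally Lipschitz, globally stabilizing optimal policies. Theorem 1 shows that the problem of Table I is solvable exactly when the responses from rest determine the policy. The parameter may enter nonlinearly, the control direction may be unknown, and wrong policies may cause finite escape. The proof has three main steps.

1. One arbitrarily short closed-loop experiment, started at any state, determines the optimal policy. Stabilizability makes the origin the least informative initial state.
2. A clock with state-dependent speed completes this experiment before the state has moved appreciably. This gives global boundedness and a nearly optimal policy.
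3. A critic built from signed distances removes the remaining error. It is Lipschitz even when the policy is only a continuous function of the data.

Theorem 2 treats open specifications within a prescribed policy class and identifies a topological obstruction to learning.

As in [9], the policy of each *known* plant is regarded as available to the designer. Several functions in the design come from compactness arguments, and we give no bounds on their complexity or on the noise margin.

Section II states the problem, Section III the design, and Section IV the results. Section V contains the analysis and Section VI gives examples. The lemmas are proved in the Appendix.

#### Notation

We write $|\cdot|$, $|\cdot|_1$, and $|\cdot|_\infty$ for the Euclidean, sum, and maximum norms, and $|\cdot|_{\mathcal A}$ for the distance to a set $\mathcal A$. (U)GAS means (uniformly) globally asymptotically stable and includes forward completeness. For $a\in\mathbb R$, let

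$$
\operatorname{sat}(a)=\max\{-1,\min\{1,a\}\},\quad
\operatorname{dz}(a)=\operatorname{sat}(a-\operatorname{sat}(a)),\quad
\chi(a)=\min\{1,\max\{0,2-a\}\}.
$$

Thus $\operatorname{dz}(a)=0$ for $|a|\le1$ and $\operatorname{dz}(a)=\operatorname{sign}(a)$ for $|a|\ge2$.

## II. Preliminaries and Problem Setup

### A. Plants and Optimal Policies

Consider

$$
\dot x=f(x,u,\theta),\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,\quad \theta\in\Theta\subset\mathbb R^p. \tag{1}
$$

**Assumption 1.** The set $\Theta$ is nonempty and compact. The map $f$ is locally Lipschitz, and $f(\cdot,\cdot,\theta)$ is real analytic for each $\theta$.

**Assumption 2.** The map $\pi^\star:\mathbb R^n\times\Theta\to\mathbb R^m$ is locally Lipschitz. For each $\theta$, the origin of $\dot x=f(x,\pi^\star(x,\theta),\theta)$ is GAS.

The solution of the latter system from $x_0$ is denoted by $x^\star(t;x_0,\theta)$. We think of $\pi^\star$ as the minimizer of an infinite-horizon cost, but only Assumption 2 is used.

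### B. Robustly Stable On-Policy Learning

As in [1], the dither is produced by an exosystem and the controller is a differential equation:

$$
\dot w=s(w),\quad d=h(w),\qquad \dot z=\varphi(x,z,d),\quad u=\pi(x,z,d). \tag{2}
$$

Here $w$ evolves in a compact set $\mathcal W$ and $z$ in a closed set $\mathcal Z$, both subsets of Euclidean spaces. All maps are locally Lipschitz and independent of $\theta$. The learning set of plant $\theta$ is

$$
\mathcal L_\theta=\{z\in\mathcal Z:\ \pi(x,z,0)=\pi^\star(x,\theta)\text{ for all }x\in\mathbb R^n\}.
$$

The following is the global, nonlinear form of [1, Def. 1].

**Definition 1.** System (2) *solves the robustly stable on-policy problem* if, for every $\theta\in\Theta$, the closed loop (1), (2) has a nonempty compact UGAS set $\mathcal A_\theta\subset\mathcal W\times\mathbb R^n\times\mathcal L_\theta$.

**Definition 2.** Two plants have the *same responses from rest*, written $\theta\sim\theta'$, if their maximal solutions from $x(0)=0$ coincide for every continuous input.

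For linear plants, this means that the matrices $A^jB$, $j\ge0$, coincide.

We use two standard facts about locally Lipschitz systems on closed sets.

**(F1)** Suppose the system is forward complete. Suppose also that some fixed compact set contains, after a common time, all solutions starting in any given compact set. Then the union of the bounded solutions defined on all of $\mathbb R$ is nonempty, compact, and UGAS. See [17] and [2, Cor. 7.7].

**(F2)** Suppose a compact set $\mathcal A$ is GAS. Then there is $\beta\in\mathcal{KL}$ with the following property. Given $\rho>0$ and a compact set of initial conditions, the bound $|X(t)|_{\mathcal A}\le\beta(|X(0)|_{\mathcal A},t)+\rho$ holds under every perturbation of the vector field that is small enough on a large enough compact set. See [2, Thm. 7.12, Lem. 7.20].

## III. A Clocked Actor–Critic Controller

The design starts from a policy class $\kappa:\mathbb R^n\times\mathbb R^q\to\mathbb R^m$ and a target $k^\star:\Theta\to\mathbb R^q$ such that:

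- **(R1)** $\kappa$ is locally Lipschitz and $k^\star$ is continuous;
- **(R2)** the origin of $\dot x=f(x,\kappa(x,k^\star(\theta)),\theta)$ is GAS for each $\theta$;
- **(R3)** $\theta\sim\theta'$ implies $k^\star(\theta)=k^\star(\theta')$.

For LQR, $k^\star$ is the optimal gain. The next lemma provides a substitute for the gain in general.

**Lemma 1.** Under Assumptions 1 and 2, there are $q$, $\kappa$, and $k^\star$ satisfying (R1) such that $\kappa(\cdot,k^\star(\theta))=\pi^\star(\cdot,\theta)$ and

$$
k^\star(\theta)=k^\star(\theta')\iff\pi^\star(\cdot,\theta)=\pi^\star(\cdot,\theta').
$$

Assumption 1 and (R1)–(R3) are in force in the rest of this section and in Sections V-A and V-B. There, $x^\star$ denotes the solutions of the system in (R2). Fix $\varepsilon\in(0,1/2]$ and set

$$
\bar k=\max_\Theta|k^\star|_\infty,\qquad \mathcal K=[-\bar k-2,\bar k+2]^q,\qquad M=2(n+p+q)+3.
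$$

The controller has a clock $\sigma$ on the circle $\mathbb S=\mathbb R/4\mathbb Z$, which we embed in the plane. One revolution from $\sigma=0$ is a *round*. It has four phases: *reset* on $[0,1]$, *probing* on $[1,2]$, *update* on $[2,3]$, and *exploitation* on $[3,4]$. Let $b_i$ be the tent function on $[i,i+1]$ with height $2$, so that its integral is $1$. The remaining ingredients of Algorithm 1 are defined in the next three subsections.

---

**Algorithm 1**

*States, with arbitrary initial values:* $\sigma\in\mathbb S$, $k\in\mathcal K$, $y=(\eta,y_1,\dots,y_M)$, and $\xi=(\xi_1,\dots,\xi_M)$, where $\eta\in\mathbb R^n$ and $y_i,\xi_i\in\mathbb R^{n+m}$.

*System input, with $d\equiv1$:*

$$
u=\kappa(x,k)+d\,v(\sigma),\qquad \psi:=(x,u). \tag{3}
$$

*Clock:*

$$
\dot\sigma=\frac1\tau,\qquad \tau=\tau_0(x)+b_3(\sigma)\,T(|\eta|)\,\chi\!\left(\frac{|x|}{R(|\eta|)}\right). \tag{4}
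$$

*Record of the last experiment:*

$$
\tau\dot y=-b_0(\sigma)\Lambda(x)|y|y+b_1(\sigma)\Psi,\qquad \Psi=(x,e^{\mu_1\sigma}\psi,\dots,e^{\mu_M\sigma}\psi). \tag{5}
$$

*Critic filters:*

$$
\dot\xi_i=-\lambda_i\xi_i+\psi,\qquad i=1,\dots,M. \tag{6}
$$

*Policy update, with $\gamma\in(0,1]$ and $j=1,\dots,q$:*

$$
\tau\dot k_j=b_2(\sigma)\left[(2\bar k+3)\operatorname{dz}\!\left(\frac{L_j(y)-k_j}{\delta(|\eta|)}\right)+\gamma\,c_j(\xi,k)\right]. \tag{7}
$$

---

**Remark 1.** The exosystem is $\dot w=0$ on $\mathcal W=\{1\}$, with $d=w$. It only switches the probing on. The phase of the probing signal is a controller state because the experiment must speed up when $x$ is large.

### A. Clock and Probing Signal

The first ingredient quantifies how accurate the policy must be at a given distance from the origin.

**Lemma 2.** There are $\varepsilon_0\in(0,\varepsilon/2]$ and locally Lipschitz functions $R,T:[0,\infty)\to[1,\infty)$ and $\delta:[0,\infty)\to(0,\varepsilon_0/3]$, with $T$ constant on $[0,1]$ and $\delta$ nonincreasing, that have the following property. Let $r\ge0$, $\theta\in\Theta$, and $|k-k^\star(\theta)|_\infty\le3\delta(r)$. Then every solution of $\dot x=f(x,\kappa(x,k),\theta)$ with $|x(0)|\le r+1$ satisfies:

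- (a) $|x(t)|\le R(r)$ for $t\ge0$, and $|x(t)|\le\varepsilon_0$ for $t\ge T(r)$;
- (b) if $|x(0)|\le2\varepsilon_0$, then $|x(t)|\le\varepsilon$ for $t\ge0$;
- (c) if $|x_0-x(0)|\le3\delta(r)$ and $0\le t_0\le3\delta(r)$, then $|x(t)-x^\star(t+t_0;x_0,\theta)|\le\varepsilon$ on $[0,T(r)]$.

Choose disjoint measurable sets $E_1^\pm,\dots,E_m^\pm\subset[1,2]$, each of which meets every subinterval in positive measure. To obtain them, enumerate the rational subintervals and place in each one $2m$ disjoint fat Cantor sets that avoid all earlier ones. Define

$$
v_i(\sigma)=\varepsilon\int_1^\sigma\big(\mathbf 1_{E_i^+}-\mathbf 1_{E_i^-}\big),\qquad \sigma\in[1,2].
$$

Set $v(\sigma)=(3-\sigma)v(2)$ on $[2,3]$ and $v=0$ elsewhere. Then $v$ is Lipschitz and $|v|\le\varepsilon$.

Let $F(x)$ be the maximum of $|f(x,\kappa(x,k)+v(\sigma),\theta)|$ over $\mathbb S\times\mathcal K\times\Theta$. Let $\ell_\kappa(x)$ be the Lipschitz constant of $\kappa$ on $\{|x'|\le|x|+1\}\times\mathcal K$. Both functions are locally bounded. We can therefore choose a positive, locally Lipschitz $\tau_0$, constant on $\{|x|\le2\}$, such that

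$$
\tau_0(x)\big(1+F(x)\big)\le\delta(|x|+1),\qquad
\tau_0(x)F(x)\ell_\kappa(x)\le\frac{\varepsilon}{2\sqrt m}. \tag{8}
$$

The second inequality prevents the feedback from cancelling the slopes of $v$. It leads to the key identification result, which is the only step of the design that uses analyticity of $f$.

**Lemma 3.** Let $k\in\mathcal K$, and let $x(\sigma)$, $\sigma\in[1,2]$, solve

$$
\frac{dx}{d\sigma}=a(\sigma)f(x,u,\theta),\qquad u=\kappa(x,k)+v(\sigma),
$$

where $a$ is continuous and $0<a(\sigma)\le\tau_0(x(\sigma))$. If $f(x,u,\theta)=f(x,u,\theta')$ along this solution, then $\theta\sim\theta'$.

### B. Actor: An Approximate Policy from One Experiment

Define $Y(x_1,k,\theta)=\int_1^2b_1\Psi\,d\sigma$ along the solution of

$$
\frac{dx}{d\sigma}=\tau_0(x)f(x,\kappa(x,k)+v(\sigma),\theta),\qquad x(1)=x_1.
$$

This is the value that $y$ would take after a perfect reset and one probing phase.

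**Lemma 4.** There are $\mu_1,\dots,\mu_M\in\mathbb R$, a locally Lipschitz map $L$ with values in $[-\bar k,\bar k]^q$, and a nonincreasing $\varrho:[0,\infty)\to(0,1/2]$ such that, for all $(x_1,k,\theta)\in\mathbb R^n\times\mathcal K\times\Theta$ and all $y=(\eta,y_1,\dots,y_M)$,

$$
|y-Y(x_1,k,\theta)|\le\varrho(|x_1|)\implies|L(y)-k^\star(\theta)|_\infty\le\delta(|\eta|).
$$

The reset gain in (5) is any locally Lipschitz $\Lambda$ with $\Lambda(x)\ge1/\varrho(|x|+1)$.

### C. Critic: The Exact Sign of the Policy Error

A Lipschitz flow cannot reset $y$ exactly, so the actor leaves a small error. To remove it, we introduce a reference model with frozen policy, which is used only at the design stage:

$$
\dot\sigma=\frac1{\bar\tau(\sigma)},\quad
\dot x=\chi(|x|)f(x,\kappa(x,k)+v(\sigma),\theta),\quad
\dot k=0,\quad\dot\theta=0, \tag{9}
$$

where $\bar\tau(\sigma)=\tau_0(0)+b_3(\sigma)T(0)$. Write $\omega=(\sigma,x,k,\theta)$ and $\mathcal X_r=\mathbb S\times\{|x|\le r\}\times\mathcal K\times\Theta$.

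Since $\chi(2)=0$, the compact set $\mathcal X_2$ is invariant in both time directions. Let $\ell\ge1$ be a Lipschitz constant of (9) on $\mathcal X_2$. Let $\psi(t;\omega)$ be the pair $(x,\kappa(x,k)+v(\sigma))$ along the solution through $\omega$ at time zero. For $\lambda_1,\dots,\lambda_M>\ell$, define $\Xi=(\Xi_1,\dots,\Xi_M)$ by

$$
\Xi_i(\omega)=\int_{-\infty}^0e^{\lambda_it}\psi(t;\omega)\,dt. \tag{10}
$$

Along (9), we have $\dot\Xi_i=-\lambda_i\Xi_i+\psi$, which is the filter equation (6).

**Lemma 5.** The map $\Xi$ is Lipschitz on $\mathcal X_2$. The rates $\lambda_i$ can be chosen so that, for $\omega,\omega'\in\mathcal X_1$, the equality $\Xi(\omega)=\Xi(\omega')$ implies $k^\star(\theta)=k^\star(\theta')$.

Introduce the nonempty compact sets

$$
\mathcal P_j^\pm=\big\{(\Xi(\omega),k):\ \omega=(\sigma,x,k,\theta)\in\mathcal X_1,\ \pm(k_j-k_j^\star(\theta))\ge0\big\},
$$

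and define the critic by

$$
c_j(\xi,k)=\operatorname{sat}\Big(|(\xi,k)|_{\mathcal P_j^+}-|(\xi,k)|_{\mathcal P_j^-}\Big).
$$

Each $c_j$ is $2$-Lipschitz. If $k_j<k_j^\star(\theta)$, then $(\Xi(\omega),k)$ lies in $\mathcal P_j^-$, and by Lemma 5 it does not lie in $\mathcal P_j^+$. The opposite case is symmetric, and in case of equality the point lies in both sets. Hence

$$
\operatorname{sign}c_j(\Xi(\omega),k)=\operatorname{sign}\big(k_j^\star(\theta)-k_j\big)\qquad\text{for all }\omega\in\mathcal X_1. \tag{11}
$$

All maps in Algorithm 1 are now defined. They are locally Lipschitz and independent of the true parameter.

## IV. Main Result

### A. Exact Learning of the Optimal Policy

**Theorem 1.** Under Assumptions 1 and 2, the following statements are equivalent.

**(i)** Some system (2) solves the robustly stable on-policy problem.

**(ii)** If $\theta\sim\theta'$, then $\pi^\star(\cdot,\theta)=\pi^\star(\cdot,\theta')$.

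**(iii)** For every $\bar\varepsilon>0$, Algorithm 1 can be tuned so that it solves the problem and, for every $\theta\in\Theta$:

- on $\mathcal A_\theta$, we have $|x|\le\bar\varepsilon$, and $u-\pi^\star(x,\theta)$ is a periodic signal bounded by $\bar\varepsilon$;
- every solution with $\sigma(0)=0$, whatever its other initial values, satisfies

$$
\sup_{t\ge0}|x(t)-x^\star(t;x(0),\theta)|\le\bar\varepsilon. \tag{12}
$$

Under a weak form of controllability, condition (ii) is automatic.

**Corollary 1.** Let Assumptions 1 and 2 hold, and let $\pi^\star(\cdot,\theta)$ depend on $\theta$ only through the vector field $f(\cdot,\cdot,\theta)$. Suppose that, for each plant, the set reachable from the origin with continuous inputs has nonempty interior. Then statement (iii) holds.

The condition on $\pi^\star$ holds if it is the unique optimal feedback for a cost that does not involve $\theta$. The reachability condition holds if the linearization at the equilibrium is controllable. In particular, the corollary covers LQR on any compact set of controllable pairs $(A,B)$ with $(\sqrt Q,A)$ observable, since the optimal gain is then analytic in $(A,B)$ [18].

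**Remark 2.** All bounds in the proof are uniform in $\theta$. If $\theta$ is appended as a constant state, (F1) shows that $\bigcup_\theta\{\theta\}\times\mathcal A_\theta$ is compact and UGAS. By (F2), this persists semiglobally and practically under measurement noise, disturbances, and slow drift of $\theta$ through $\Theta$. The perturbations need not be analytic.

### B. Learning within a Prescribed Policy Class

One may instead fix a policy class and accept any parameter that meets a specification, such as near-optimality.

**Theorem 2.** Let Assumption 1 hold and let $\kappa$ be locally Lipschitz. Let $\mathcal O$ be relatively open in $\Theta\times\mathbb R^q$, and suppose that the origin of $\dot x=f(x,\kappa(x,k),\theta)$ is GAS whenever $(\theta,k)\in\mathcal O$. The following statements are equivalent.

**(i)** There is a system (2) with $\pi(x,z,0)=\kappa(x,\hat k(z))$ and $\hat k$ continuous such that, for every $\theta$, the closed loop has a nonempty compact UGAS set on which $(\theta,\hat k(z))\in\mathcal O$.

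**(ii)** There is a continuous map $k^\star:\Theta\to\mathbb R^q$ that satisfies (R3) and whose graph lies in $\mathcal O$.

## V. Algorithm Analysis

### A. Global Boundedness of Solutions

**Proposition 1.** For every $\gamma\in(0,1]$, the closed loop of (1) and Algorithm 1 satisfies the hypotheses of (F1), uniformly in $\theta$. In every complete round:

- (a) $|L(y)-k^\star(\theta)|_\infty\le\delta(|\eta|)$ during the update phase;
- (b) $|x|\le\varepsilon_0$ at the end of the round;
- (c) if $|x|\le\varepsilon_0$ at the start, then $|x|\le\varepsilon$ and $\tau=\bar\tau(\sigma)$ throughout the round.

Moreover, if $\sigma(0)=0$, then $|x(t)-x^\star(t;x(0),\theta)|\le2\varepsilon$ for all $t\ge0$.

*Proof.* Since $\tau>0$, we may use the clock as independent variable, with $dt=\tau\,d\sigma$.

*Existence in clock time.* On the faces $|k_j|=\bar k+2$, we have $|L_j-k_j|\ge2\ge2\delta$. The first term in (7) then dominates the second and points inward. Thus $\mathcal K$ is forward invariant.

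By (8), $|dx/d\sigma|\le\varepsilon_0/3$, except possibly during exploitation while $|x|<2R(|\eta|)$. In that phase $\eta$ is constant. Hence $x$ is bounded on each phase. The norm of $y$ can increase only during probing, and then at a bounded rate. The filters (6) are stable and have bounded inputs.

Solutions therefore exist for all clock times. Over any fixed number of phases, the state and the elapsed real time are bounded uniformly over $\theta$ and over compact sets of initial conditions.

*One complete round.* During the first three phases, $x$ travels a distance of at most $\varepsilon_0\le1/4$. Let $x_1$ be its value at $\sigma=1$. During the reset, $|x_1|\le|x|+1$, so $\Lambda(x)\ge1/\varrho(|x_1|)$. Integrating

$$
\frac{d|y|}{d\sigma}=-b_0\Lambda|y|^2
$$

gives $|y|\le\varrho(|x_1|)$ at $\sigma=1$, whatever the initial value of $y$.

During probing, $k$ is constant and $y$ changes by exactly $Y(x_1,k,\theta)$. It then stays constant until the round ends. Lemma 4 gives (a).

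Let $r=|\eta|$ after probing. The vector $\eta$ differs by at most $1/2$ from a weighted average of $x$ over the probing phase. Therefore

$$
|x(\sigma)-\eta|\le1\qquad\text{for }\sigma\in[0,3]. \tag{13}
$$

At the start of the update, $|L_j-k_j|\le2\bar k+2$. While this quantity is at least $2\delta(r)$, it decreases at a clock rate of at least $(2\bar k+2)b_2$. It is thus at most $2\delta(r)$ at $\sigma=3$. Together with (a), this gives

$$
|k-k^\star(\theta)|_\infty\le3\delta(r).
$$

During exploitation, $k$ is constant and $v=0$, and (13) allows us to apply Lemma 2. It gives $|x|\le R(r)$, so the cutoff in (4) equals one and the phase lasts at least $T(r)$ units of real time. Lemma 2(a) then gives (b).

If the round starts with $|x|\le\varepsilon_0$, then $|x|\le2\varepsilon_0$ up to $\sigma=3$, and $r\le2\varepsilon_0+1/2\le1$. Lemma 2(b) gives $|x|\le\varepsilon$ for the rest of the round. In addition, $\tau_0(x)=\tau_0(0)$ and $T(r)=T(0)$. This proves (c).

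*Absorption.* After the first complete round, (c) applies to every round. Each of these rounds has the same positive duration, so solutions are forward complete in real time. After one more round, $y$ is bounded by a constant that does not depend on the solution. The filters (6) then have uniformly bounded inputs and enter a fixed ball. All entrance times are uniform on compact sets of initial conditions, by the first step.

*Transient.* Let $\sigma(0)=0$ and $x_0=x(0)$, and let $t_1$ be the real time at which the first exploitation phase starts. By (13), $r\le|x|+1$ on $[0,t_1]$. By (8), both $t_1$ and the distance traveled up to $t_1$ are then at most $3\delta(r)$. We distinguish three intervals.

- On $[t_1,t_1+T(r)]$, Lemma 2(c) with $t_0=t_1$ gives $|x-x^\star|\le\varepsilon$.
- For $t\le t_1$, Lemma 2(c) at time zero, with $t_0=t$, gives $|x(t_1)-x^\star(t)|\le\varepsilon$. Also $|x(t)-x(t_1)|\le\varepsilon_0$.
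- For $t\ge t_1+T(r)$, we have $|x(t)|\le\varepsilon$. Since $|x_0|\le r+1$, Lemma 2(a) with $k=k^\star(\theta)$ gives $|x^\star(t)|\le\varepsilon_0$.

In each case, $|x(t)-x^\star(t)|\le2\varepsilon$. ∎

### B. Exact Convergence to the Optimal Policy

Let $C>0$ be a Lipschitz constant of $\Xi$, and set

$$
\gamma^\star=\min\left\{1,\frac{\tau_0(0)}{24qC}\right\}.
$$

**Proposition 2.** Let $\gamma\in(0,\gamma^\star]$. Every bounded closed-loop solution defined on $\mathbb R$ satisfies $|x|\le\varepsilon$, $\tau=\bar\tau(\sigma)$, and $k=k^\star(\theta)$ at all times.

*Proof.* Along such a solution $\tau$ is bounded, so every round is preceded by a complete round. Proposition 1 gives the first two claims. Consequently, $\omega(t)=(\sigma,x,k,\theta)$ stays in $\mathcal X_1$ and obeys (9), except that $k$ may vary.

Let $e=\xi-\Xi(\omega)$, which is a Lipschitz function of time. After a time increment $\Delta$, the actual $\omega$ differs from the solution of (9) through $\omega(t)$ by $|\dot k(t)|\Delta+o(\Delta)$. Along (9), the map $\Xi$ satisfies the same equation as $\xi$. Since $\lambda_i\ge1$, it follows that

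$$
\frac{d|e|}{dt}\le-|e|+C|\dot k|_1\qquad\text{almost everywhere.} \tag{14}
$$

Set $\alpha=b_2(\sigma)/\bar\tau(\sigma)$ and $c^\star=c(\Xi(\omega),k)$. Then $0\le\alpha\le2/\tau_0(0)$, and $\alpha$ has integral one over each round. Define

$$
g_j=(2\bar k+3)\operatorname{dz}\!\left(\frac{L_j(y)-k_j}{\delta(|\eta|)}\right)+\gamma c_j^\star.
$$

Because $c_j$ is $2$-Lipschitz, (7) gives

$$
|\dot k_j-\alpha g_j|\le2\gamma\alpha|e|. \tag{15}
$$

Suppose $\alpha>0$. If the dead-zone term is nonzero, then $|L_j-k_j|>\delta(|\eta|)$. By Proposition 1(a), that term then has the sign of $k_j^\star-k_j$. By (11), $c_j^\star$ has this sign too. Thus $g_j$ has the sign of $k_j^\star-k_j$, vanishes when $k_j=k_j^\star$, and satisfies $|g_j|\ge\gamma|c_j^\star|$.

From (15) we obtain, almost everywhere,

$$
\frac{d}{dt}|k-k^\star|_1\le-\alpha|g|_1+2q\gamma\alpha|e|,\qquad
|\dot k|_1\le\alpha|g|_1+2q\gamma\alpha|e|.
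$$

Consider the function

$$
V=|k-k^\star|_1+\frac{|e|}{2C}.
$$

Combining the last two inequalities with (14) and $\gamma\le\gamma^\star$ yields

$$
\dot V\le-\frac\alpha2|g|_1+\left(3q\gamma\alpha-\frac1{2C}\right)|e|
\le-\frac{\gamma\alpha}2|c^\star|_1-\frac{|e|}{4C}. \tag{16}
$$

Assume that $V(t_0)=V_0>0$ for some $t_0$. Then $V\ge V_0$ on $(-\infty,t_0]$. Since $V$ is bounded, (16) shows that $|e|$ and $\alpha|c^\star|_1$ are integrable on that half-line. As $e$ is Lipschitz, $e(t)\to0$ for $t\to-\infty$. Hence $|k-k^\star|_1\ge V_0/2$ at all sufficiently negative times.

By (11) and compactness of $\mathcal X_1$, the quantity $|c^\star|_1$ is bounded away from zero at these times. Each round in the far past then contributes at least a fixed positive amount to $\int\alpha|c^\star|_1$, which contradicts integrability. Therefore $V\equiv0$. ∎

### C. Proof of the Main Results

*1) Proof of Theorem 1.* Clearly (iii) implies (i).

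Assume (i), and let $\theta\sim\theta'$. Take a closed-loop solution for plant $\theta$ with $x(0)=0$. Its input is continuous, so the same functions $(w,x,z)$ solve the closed loop for plant $\theta'$. This solution is bounded, and each of its limit points belongs to $\mathcal A_\theta\cap\mathcal A_{\theta'}$. Thus $\mathcal L_\theta\cap\mathcal L_{\theta'}$ is nonempty, which gives (ii).

Assume (ii). Lemma 1 provides $\kappa$ and $k^\star$ satisfying (R1)–(R3). Tune Algorithm 1 with $\varepsilon=\min\{1,\bar\varepsilon\}/2$ and $\gamma\le\gamma^\star$. By Proposition 1 and (F1), the union $\mathcal A_\theta$ of the bounded solutions on $\mathbb R$ is nonempty, compact, and UGAS.

By Proposition 2, on this set we have $|x|\le\varepsilon$ and

$$
\pi(\cdot,z,0)=\kappa(\cdot,k^\star(\theta))=\pi^\star(\cdot,\theta).
$$

Moreover, $\dot\sigma=1/\bar\tau(\sigma)$, so $u-\pi^\star(x,\theta)=v(\sigma)$ is periodic and bounded by $\varepsilon$. The bound (12) follows from the last claim of Proposition 1. ∎

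*2) Proof of Corollary 1.* Let $\theta\sim\theta'$, let $\bar x$ be reachable from the origin, and let $\bar u\in\mathbb R^m$. After reaching $\bar x$, ramp the input to $\bar u$ in time $\Delta$. The two vector fields agree along the common response. Letting $\Delta\to0$ gives $f(\bar x,\bar u,\theta)=f(\bar x,\bar u,\theta')$.

The vector fields thus agree on an open set, and by analyticity they agree everywhere. The policies therefore coincide, and Theorem 1 applies. ∎

*3) Proof of Theorem 2.* If (ii) holds, then so do (R1)–(R3). Propositions 1 and 2 and (F1) give (i), with $\hat k(z)=k$.

Conversely, assume (i). Fix an initial condition with $x(0)=0$, and let $z_\theta(t)$ be the resulting controller state for plant $\theta$. For $\theta$ near a given $\theta_0$, the closed loop is a small perturbation, on compact sets, of the one for $\theta_0$. Since $\mathcal O$ is open, (F2) provides a neighborhood of $\theta_0$ and a time after which $(\theta,\hat k(z_\theta(t)))\in\mathcal O$ for all $\theta$ in that neighborhood.

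By compactness, one time $t^\star$ works for all of $\Theta$. The map $k^\star(\theta)=\hat k(z_\theta(t^\star))$ is continuous and has its graph in $\mathcal O$. It satisfies (R3), because plants with the same responses from rest produce the same closed-loop solution. ∎

## VI. Examples

### A. Nonlinear Parameters and Unknown Control Direction

For the scalar plant $\dot x=a(x)x+bu$, with $b\ne0$ and cost $\int_0^\infty(x^2+u^2)\,dt$, the Hamilton–Jacobi–Bellman equation gives

$$
\pi^\star(x)=-\frac xb\left(a(x)+\sqrt{a(x)^2+b^2}\right). \tag{17}
$$

The optimal closed loop is $\dot x=-x\sqrt{a(x)^2+b^2}$.

Take $a(x)=\theta_1e^{\theta_2x^2}$, with $|\theta_1|,|\theta_2|\le1$ and $1\le|b|\le2$. The parameter set is disconnected, wrong policies can cause finite escape, and $\theta_2$ cannot be identified when $\theta_1=0$. Corollary 1 applies nonetheless.

### B. Information Carried by a Nonlinearity

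Consider $\dot x_1=\theta x_2+u$, $\dot x_2=-x_2$, with $|\theta|\le1$. The LQR policy for unit weights is $-x_1-\theta x_2/2$. All these plants have the same responses from rest, so no controller solves the problem of Definition 1.

Now add $x_1^2$ to the second equation. The linearization is unchanged, but $x_2$ can leave zero, so the responses from rest determine $\theta$. Every policy family satisfying Assumption 2 can then be learned.

### C. Analyticity Cannot Be Replaced by Smoothness

In (17), take $b=1$ and $a=\theta a_0$, with $\theta\in\{0,1\}$. Let $a_0\not\equiv0$ be smooth and vanish on $[-1,1]$. Large inputs distinguish the two plants, so condition (ii) of Theorem 1 holds.

If (iii) held with $\bar\varepsilon<1$, a solution in $\mathcal A_0$ would also solve the closed loop for $\theta=1$. Its limit points would lie in both attractors, although the two policies differ. Thus (ii) does not imply (iii) for smooth plants.

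### D. A Topological Obstruction

Consider the policy class $u=kx_1$ for

$$
\dot x=\begin{bmatrix}-3&1&0\\-3&0&1\\-10&0&0\end{bmatrix}x-\begin{bmatrix}\theta\\\theta\\1-\theta\end{bmatrix}u,\qquad\theta\in[0,1].
$$

The closed-loop characteristic polynomial is

$$
s^3+(3+\theta k)s^2+(3+\theta k)s+10+(1-\theta)k.
$$

For $\theta=0$, it is Hurwitz exactly when $-10<k<-1$. For each $\theta>0$, it is Hurwitz for all large $k$. Every plant thus has a stabilizing gain, and the responses from rest determine $\theta$.

However, all stabilizing gains for $\theta=1$ are positive, and $k=0$ stabilizes none of the plants. No continuous choice of stabilizing gain exists. By Theorem 2, no system (2) learns a stabilizing gain in this class with a compact UGAS set for every $\theta$, even though it measures the full state.

## VII. Conclusions

For compact families of analytic plants with locally Lipschitz, globally stabilizing optimal feedback, robustly stable on-policy learning has a single obstruction: two plants that respond identically from rest but require different policies. When it is absent, one locally Lipschitz controller learns the policy exactly and makes the whole loop globally asymptotically stable. Efficient constructions of the actor and the critic, quantitative noise margins, and output feedback remain open.

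## VIII. Appendix

### A. Proofs

**Proof of Lemma 1.** Choose a continuous weight $a(x)>0$ such that

$$
a(x)|\pi^\star(x,\theta)|\le1,\qquad
a(x)|\pi^\star(x,\theta)-\pi^\star(x,\theta')|\le|\theta-\theta'|.
$$

Then $\Pi(\theta)=a\,\pi^\star(\cdot,\theta)$ is a Lipschitz map into the Banach space of bounded continuous functions. Its image is compact and has upper box dimension at most $p$. We use two embedding theorems.

- If a compact subset $X$ of a Banach space has finite upper box dimension, there are a bounded linear map $P$ into some $\mathbb R^N$, an exponent $\nu\in(0,1)$, and a constant $C_1$ such that $\|g-g'\|\le C_1|Pg-Pg'|^\nu$ on $X$ [19], [20].
- For every $N$ and $\nu\in(0,1)$, there are $q$, $C_2$, and $S:\mathbb R^N\to\mathbb R^q$ such that $|\zeta-\zeta'|^\nu\le|S(\zeta)-S(\zeta')|\le C_2|\zeta-\zeta'|^\nu$ [21].

Set $k^\star=S\circ P\circ\Pi$. This map is continuous and depends on $\theta$ only through $\pi^\star(\cdot,\theta)$. Moreover,

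$$
|\pi^\star(x,\theta)-\pi^\star(x,\theta')|\le\frac{C_1}{a(x)}|k^\star(\theta)-k^\star(\theta')|.
$$

Hence $\kappa(x,k^\star(\theta)):=\pi^\star(x,\theta)$ is well defined and Lipschitz on bounded subsets of $\mathbb R^n\times k^\star(\Theta)$. Take Lipschitz extensions from these subsets and glue them with a partition of unity in $x$. The result is locally Lipschitz on $\mathbb R^n\times\mathbb R^q$. ∎

**Proof of Lemma 2.** Fix $\bar r,\rho>0$. By (R2) and (F2), each point of the graph of $k^\star$ has a neighborhood in $\Theta\times\mathbb R^q$ on which

$$
|x(t)|\le\beta(|x(0)|,t)+\rho\qquad\text{whenever }|x(0)|\le\bar r,
$$

for some $\beta\in\mathcal{KL}$. The graph is compact. A finite subcover gives one $\beta$ and one tolerance on $|k-k^\star(\theta)|_\infty$ that work for all $\theta$.

First take $(\bar r,\rho)=(1,\varepsilon/2)$, and choose $\varepsilon_0\le\varepsilon/2$ with $\beta(2\varepsilon_0,0)\le\varepsilon/2$. This gives (b).

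Next, for each integer $i\ge1$, take $(\bar r,\rho)=(i+1,\varepsilon_0/2)$. This gives a radius, a time, and a tolerance for which (a) holds when $r\in[i-1,i]$. Choose locally Lipschitz $R,T\ge1$ above these radii and times, with $T$ constant on $[0,1]$.

On $[i-1,i]$, the function $T$ is bounded. Continuous dependence, which is uniform on compact sets, gives a further positive tolerance for which (c) holds. Finally, choose a positive, nonincreasing, locally Lipschitz $\delta\le\varepsilon_0/3$ such that $3\delta$ lies below all three tolerances on each interval. ∎

**Proof of Lemma 3.** Let $\mathcal G$ be the set of analytic functions $g(x,u)$ that vanish along the given solution. Write $Dg=\partial_xg\cdot f(\cdot,\cdot,\theta)$.

*Step 1: if $g\in\mathcal G$, then $\partial_{u_i}g\in\mathcal G$ for all $i$, and $Dg\in\mathcal G$.* The function $u_0(\sigma)=\kappa(x(\sigma),k)$ is Lipschitz, and (8) gives $|u_0'|\le\varepsilon/(2\sqrt m)$ almost everywhere. Differentiating $g=0$ yields

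$$
a\,Dg+\partial_ug\cdot(u_0'+v')=0\qquad\text{almost everywhere.} \tag{18}
$$

Fix $\sigma_0\in[1,2]$, and let $\zeta$ be the value of $\partial_ug$ there. Choose $i$ with $|\zeta_i|\ge|\zeta|/\sqrt m$. Almost everywhere on $E_i^\pm$, the derivative $v'$ equals $\pm\varepsilon$ times the $i$th unit vector. Both sets have positive measure in every neighborhood of $\sigma_0$.

Pass to the limit in (18) along each set, choosing subsequences on which $u_0'$ converges, and subtract the two results. The continuous term $a\,Dg$ cancels, and we obtain

$$
2\varepsilon|\zeta_i|\le\frac{\varepsilon|\zeta|}{\sqrt m}.
$$

Thus $\zeta=0$. Since $\sigma_0$ was arbitrary, $\partial_ug$ vanishes along the solution. By (18) and continuity, so does $Dg$.

*Step 2: freezing the input.* By Step 1, all $u$-derivatives of any $g\in\mathcal G$ vanish along the solution. Analyticity in $u$ gives $g(x(\sigma),\bar u)=0$ for all $\sigma\in[1,2]$ and $\bar u\in\mathbb R^m$.

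Let $\mathcal H$ be the set of analytic functions of $x$ alone that vanish on $x([1,2])$. For every $\bar u$, this set contains the components of $f(\cdot,\bar u,\theta)-f(\cdot,\bar u,\theta')$. It is also closed under Lie differentiation along $f(\cdot,\bar u,\theta)$: if $g\in\mathcal H$, then $Dg\in\mathcal G$, so $Dg(\cdot,\bar u)\in\mathcal H$.

*Step 3: an invariant set that contains the origin.* Let $\mathcal N$ be the common zero set of $\mathcal H$. It is closed and nonempty, and the two vector fields coincide on $\mathcal N\times\mathbb R^m$.

Start plant $\theta$ in $\mathcal N$ with a constant input. For $g\in\mathcal H$, the function $t\mapsto g(x(t))$ is analytic and has zero Taylor series at $t=0$. The solution therefore stays in $\mathcal N$. The same follows for piecewise constant inputs and, by uniform approximation, for continuous inputs.

In particular, $\mathcal N$ is forward invariant under the feedback in (R2). That feedback drives every state to the origin, and $\mathcal N$ is closed, so $0\in\mathcal N$. Every response of plant $\theta$ from rest thus stays in $\mathcal N$ and also solves plant $\theta'$. By uniqueness of solutions, $\theta\sim\theta'$. ∎

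The remaining proofs use a real, Lipschitz version of the genericity argument of [15], which goes back to Coron.

**Lemma 6.** Let $\mathcal D\subset\mathbb R^N$, let $J$ be an open interval, and let $G$ be a vector-valued map on $\mathcal D\times J$. Suppose that $G(\zeta,\cdot)$ is analytic and not identically zero for each $\zeta$, and that $\partial_\lambda^rG$ is locally Lipschitz for every $r\ge0$. If $M>N$, then for almost every $(\lambda_1,\dots,\lambda_M)\in J^M$, no $\zeta\in\mathcal D$ satisfies $G(\zeta,\lambda_i)=0$ for all $i$.

*Proof.* At each zero of $G$, some component $g$ of some $\partial_\lambda^rG$ satisfies $g=0$ and $\partial_\lambda g\ne0$. On a small product neighborhood, $|\partial_\lambda g|$ is bounded away from zero and $g$ is Lipschitz. Any two zeros of $g$ in this neighborhood then satisfy $|\lambda-\lambda'|\le C'|\zeta-\zeta'|$ for some constant $C'$.

There are countably many choices of $g$, and countably many neighborhoods suffice for each. The zero set of $G$ is thus covered by countably many graphs of Lipschitz functions $\lambda=\phi(\zeta)$, defined on subsets of $\mathcal D$. Consequently, the excluded tuples lie in countably many Lipschitz images of subsets of $\mathbb R^N$. These have measure zero in $\mathbb R^M$. ∎

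**Proof of Lemma 4.** Let $\mathcal D$ be the set of pairs of triples $(x_1,k,\theta)$, $(x_1',k',\theta')$ with $k^\star(\theta)\ne k^\star(\theta')$. Denote their probing trajectories by $\psi$ and $\tilde\psi$, and set

$$
G=\int_1^2b_1(\sigma)e^{\mu\sigma}(\psi-\tilde\psi)\,d\sigma.
$$

The trajectories exist by (8) and depend on the triples in a locally Lipschitz way. Hence $G$ has the regularity required by Lemma 6.

If $G$ vanished for all $\mu$, uniqueness of the Laplace transform would give $\psi=\tilde\psi$ on $[1,2]$. The two vector fields would agree along this trajectory, and Lemma 3 and (R3) would give $k^\star(\theta)=k^\star(\theta')$. This is excluded on $\mathcal D$. Lemma 6 therefore provides $\mu_1,\dots,\mu_M$ for which $k^\star(\theta)$ is constant on the fibers of $Y$.

The first block of $Y$ is within distance one of $x_1$, so $Y$ is proper. It is thus a quotient map onto a closed set, and $k^\star=L_0\circ Y$ for a continuous $L_0$ on that set. Extend $L_0$ by Tietze's theorem. Approximate it by a smooth map with error at most $\delta(|\eta|)/2$, and clip the components to $[-\bar k,\bar k]$. Call the result $L$.

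The continuous function $\delta(|\eta|)-|L(y)-k^\star(\theta)|_\infty$ is positive when $y=Y(x_1,k,\theta)$. By compactness, it stays positive under a uniformly small change of $y$ when $|x_1|$ is bounded. This yields $\varrho$. ∎

**Proof of Lemma 5.** Lift $\sigma$ to the real line. Gronwall's inequality gives

$$
|\psi(t;\omega)-\psi(t;\omega')|\le C'e^{\ell|t|}|\omega-\omega'|
$$

on $\mathcal X_2$, for some constant $C'$. For $\lambda>\ell$, the integral in (10) is therefore analytic in $\lambda$. This integral and all its $\lambda$-derivatives are Lipschitz in $\omega$, locally uniformly in $\lambda$.

Let $\mathcal D$ be the set of pairs $\omega,\omega'\in\mathcal X_1$ with $k^\star(\theta)\ne k^\star(\theta')$, and let $G$ be the difference of their integrals. Suppose that $G$ vanishes for all $\lambda>\ell$ at some pair. Then the two solutions of (9) have the same $x(t)$ and $u(t)$ for all $t\le0$.

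The sphere $|x|=2$ is invariant, so these solutions satisfy $|x(t)|<2$ and $\chi(|x(t)|)>0$. It follows that $f(x,u,\theta)=f(x,u,\theta')$ along them. Apply Lemma 3 to a past probing phase of the solution through $\omega$, with $a=\tau_0(x)\chi(|x|)$. It gives $\theta\sim\theta'$, which contradicts (R3).

Lemma 6, with $N=2(n+p+q+1)<M$, now provides the required rates. ∎
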